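# Mode seeking with learned coefficients on matrix manifolds: Sample complexity and resolution limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Modes of a density on a matrix manifold can be sought by a mean-shift-type iteration whose nonnegative coefficients are fitted to the log-density gradient. Sasaki et al. (2022) gave conditions for this iteration to converge on the fitted model, and observed that it outperforms mean shift in high dimensions. How many samples it needs to find the true modes, and whether the learned coefficients tolerate outliers, remained open.

We give finite-sample guarantees, with arbitrary outliers, on the Stiefel, oblique and Grassmann manifolds. We also prove a resolution limit that holds for every choice of nonnegative coefficients and bandwidths. For two clusters on the sphere in $\mathbb R^d$, separated by a log-density barrier of height $\kappa$ with $\log d\ll\kappa\ll d$, the upper and lower bounds meet. Kernels centered at the data need $e^{(9+o(1))\kappa}$ samples, and the learned coefficients attain this threshold. Mean shift needs $e^{\Omega(d)}$ samples at every bandwidth, even for barriers at which the learned method needs polynomially many. Drawing the kernel centers uniformly makes the sample size polynomial throughout, while preserving monotone ascent.

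## 1 Introduction

Directions, orthonormal frames and subspaces are common types of data. The local maxima of their density define clusters, and the global maximum is a measure of location. The standard way to find them is *mean shift* (MS), which climbs a kernel density estimate (Comaniciu and Meer, 2002; Zhang and Chen, 2020).

The *direct* approach fits a kernel model to the gradient of the log-density and climbs that model instead (Sasaki et al., 2014; Ashizawa et al., 2017). Sasaki et al. (2022) developed it for matrix manifolds and constrained the coefficients to be nonnegative, which yields monotone ascent. Their theorems treat the coefficients as given, and they leave robustness with learned coefficients as an open problem. The main argument for learning the coefficients, better performance in high dimensions, rests on experiments.

This paper determines what learning the coefficients gains and what the sign constraint costs.

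- For polynomial log-densities, the estimator recovers the gradient and Hessian uniformly, in the presence of outliers. The sample size is polynomial up to a factor $e^{C\,\mathrm{KL}(U\|P)}$, where $P$ is the data law and $U$ is the uniform law (Theorem 1).
- With uniformly drawn centers this factor disappears, and the guarantee extends to a nonparametric class (Theorem 2).
- A nonnegative kernel model cannot split two modes along a direction in which its centers are narrow, unless a center lies close to a mode or its antipode (Theorem 3).
- For a two-cluster family we obtain the exact threshold among all nonnegative coefficients, and an exponential separation from MS (Theorem 4).

**Notations:** Throughout, $\mathbb M$ is $\mathrm{St}(d,d_2)$, $\mathrm{Ob}(d,d_2)$ or $\mathrm{Gr}(d,d_2)$, with $d\ge3$ and $1\le d_2<d$. We represent a matrix $Z$ by the unit vector $x=Z/\sqrt{d_2}$ in the first two cases and by $x=ZZ^\top/\sqrt{d_2}$ in the third. The metric is induced by the surrounding Euclidean space $E$. The sphere $\mathbb S^{d-1}$ is $\mathrm{St}(d,1)$.

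The invariant probability measure is $U$, and $\nu(f)=\int f\,d\nu$. The space $\mathcal P_k$ consists of the restrictions to $\mathbb M$ of polynomials of degree at most $k$. We write $\nabla$ for the Euclidean gradient, use $\mathrm{grad}$, $\mathrm{Hess}$ and $\Delta$ for the Riemannian operators, and set
$$\|f\|_*:=\sup_{\mathbb M}|\mathrm{grad}f|+\sup_{\mathbb M}\|\mathrm{Hess}f\|_{\rm op}.$$
A *mode* is a local maximum. The positive constants $C,c$ depend at most on $k$ and may change between lines.

## 2 Problem setup and related work

**Problem setup:** Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and smooth density $p>0$ with respect to $U$. After seeing them, an adversary adds $m\le n$ points $X_{n+1},\dots,X_{n+m}\in\mathbb M$. Given centers $y_j\in\mathbb M$, define
$$f_a(x):=\sum_j a_je^{\beta\langle x,y_j\rangle},\qquad \widehat J(f):=\frac1{n+m}\sum_{i=1}^{n+m}\big(|\mathrm{grad}f|^2+2\Delta f\big)(X_i).$$
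The estimator is $\widehat f:=f_{\widehat a}$, where
$$\widehat a:=\operatorname*{argmin}_{a\ge0}\ \widehat J(f_a)+\lambda|a|^2.\tag{1}$$
Up to a rescaling of $a$ and $\lambda$, this is the quadratic program of Sasaki et al. (2022) with the exponential kernel and $\beta=d_2/\sigma^2$. We use the Riemannian divergence of their Eq. (5), which differs from the ambient coordinate formula in their supplement.

On the sphere, their update rule is
$$x\leftarrow\nabla f_a(x)/|\nabla f_a(x)|.\tag{2}$$
Directional MS is the case of equal coefficients and $y_i=X_i$.

Our target is $\|\widehat f-\log p\|_*\le\varepsilon$, which controls the modes as follows. Suppose that $\mathrm{Hess}\log p$ has no eigenvalue in $(-\gamma,\gamma)$ wherever $|\mathrm{grad}\log p|\le\varepsilon$, and that $\varepsilon\le\gamma/2$. Along $\log p+t(\widehat f-\log p)$, critical points stay nondegenerate and move at speed at most $2\varepsilon/\gamma$. Hence the modes of $\widehat f$ and $p$ correspond one-to-one, within distance $2\varepsilon/\gamma$.

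**Related work:** The loss $\widehat J$ is that of score matching (Hyvärinen, 2005). The closest result on mode seeking is due to Sasaki et al. (2018). Building on Sriperumbudur et al. (2017), they obtain rates in $n$ for an unconstrained estimator with an RKHS penalty. Their dimension is fixed, and they assume a range condition for an operator that depends on $P$. These rates cover neither the sign constraint nor outliers, and they give no lower bound for MS.

For parametric score matching, Koehler et al. (2023) relate efficiency to isoperimetry. Pabbaraju et al. (2023) prove polynomial asymptotic efficiency for polynomial exponential families on Euclidean space, and Smedira et al. (2026) give finite-sample bounds. These estimators are not the nonnegative kernel models that (2) requires.

MS can succeed in high dimensions when clusters are far apart (Azizyan et al., 2015). It is also known that the Jacobian of Gaussian MS is a weighted covariance (Carreira-Perpiñán, 2007), which implies unimodality at large bandwidths; see Bozorgnia (2026) for a sharp form. Theorem 3 starts from this identity but eliminates the bandwidth.

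We borrow three further ideas. Wide kernels behave like polynomials (Driscoll and Fornberg, 2002). Random points support positive cubature rules under depth or hypercontractivity conditions (Hayakawa et al., 2023a,b). Analytic functions can be extrapolated with Hölder stability (Demanet and Townsend, 2019).

## 3 Sample complexity and robustness

This section assumes

**(A1)** $|\mathrm{grad}\log p|\le R$ on $\mathbb M$, where $R\ge2$.

No bound on the Poincaré constant of $P$ is assumed. Each probability statement holds simultaneously for all choices of the outliers, with the coefficients refitted to the contaminated sample.

### 3.1 Centers at the data

**Theorem 1.** *Assume (A1) and (A2) $\log p\in\mathcal P_k$. Take all observations as centers, $\beta=n^{-2}$ and $\lambda=\beta^{2k+1}$. For $\varepsilon\in(0,1)$, put $N:=(dR/\varepsilon)^C$. If*
$$n\ge Ne^{C\,\mathrm{KL}(U\|P)}\quad\text{and}\quad m\le n/N,$$
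*then $\|\widehat f-\log p\|_*\le\varepsilon$ with probability at least $1-e^{-d}$.*

Section B contains the proof. Assumption (A2) covers the matrix Fisher, Bingham and Fisher–Bingham families and their higher-degree versions.

The sign constraint can be overcome because the $U$-average of the kernel is constant. Adding a large multiple of $U$ to a signed coefficient density makes it positive and leaves the gradient unchanged. The factor $e^{C\,\mathrm{KL}(U\|P)}$ pays for imitating $U$ with the data. Theorem 4 shows that it is necessary, up to the value of $C$.

### 3.2 Uniformly drawn centers

The preceding argument suggests drawing the centers from $U$. This does not affect the ascent property, which uses only the signs of the coefficients.

**Theorem 2.** *Let $0<\beta\le1$. Assume (A1) and*

**(A3)** $\log p=\mathrm{const}+\int e^{\beta\langle\cdot,y\rangle}\alpha(y)\,dU(y)$, *where $|\alpha|\le A$ and $A\ge1$.*

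*Draw $n$ centers independently from $U$. Let $\lambda=n\mu$, where $d^C(n^{-1/2}+m/n)\le\mu\le1$. Then, with probability at least $1-e^{-d}$,*
$$\|\widehat f-\log p\|_*\le d^CA\,\mu^{\theta},\qquad\theta:=c\,\frac{\log(2/\beta)}{\log(2R/\beta)}.$$
*Moreover, (A1) and (A2) imply (A3) with $A=d^CR\beta^{-k}$.*

Section C contains the proof. The class (A3) is infinite-dimensional and, as $A$ varies, dense in $C^2(\mathbb M)$.

Under (A2), the choice $\beta=1/R$ keeps $\theta$ bounded below. Accuracy $\varepsilon$ then requires only $(dR/\varepsilon)^C$ samples, and an outlier fraction $(dR/\varepsilon)^{-C}$ is tolerated. With the fixed bandwidth $\beta=1$, the exponent $C$ becomes $C\log R$.

## 4 Resolution limit of nonnegative models

The next result is deterministic. It therefore applies however the coefficients and bandwidths are chosen, even by someone who knows $p$.

**Theorem 3.** *(i) On $\mathbb S^{d-1}$, let $f=\sum_j\varphi_j(\langle\cdot,y_j\rangle)$, where each $\varphi_j$ is $C^2$ and $\varphi_j''$ is positive and convex on $[-1,1]$. Let $x,x'$ be modes of $f$, and let $e$ be a unit vector with $\langle e,x\rangle\ge b>0$ and $\langle e,x'\rangle\le-b$. Define*
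$$w_j:=\frac{\varphi_j''(\langle x,y_j\rangle)+\varphi_j''(\langle x',y_j\rangle)}2,\qquad L^2:=\frac{\sum_jw_j\langle e,y_j\rangle^2}{\sum_jw_j},$$
*and let $s^2$ be the minimum of $1-\langle u,y_j\rangle^2$ over $j$ and $u\in\{x,x'\}$. Then*
$$2bs\le L\sqrt{d-1}\,|x-x'|.\tag{3}$$

*(ii) On a Euclidean space, let $f=\sum_{j=1}^na_je^{-|\cdot-y_j|^2/(2\sigma^2)}$ with $a_j>0$. Let $x$ be a global maximum and $x'$ another critical point. If $e$ is a unit vector and all $\langle e,y_j\rangle$ lie in an interval of length $2L$, then*
$$|\langle e,x-x'\rangle|\,\min_j|x-y_j|\le L\sqrt{2\log n}\,|x-x'|.$$

Section D contains the proof. Part (i) includes $\varphi_j(t)=a_je^{\beta_jt}$, with a separate bandwidth for each center. Part (ii) applies to the Gaussian model that Sasaki et al. (2022) use for positive definite matrices. It shows that, in flat space, learned coefficients do not give polynomial sample complexity even for two spherical Gaussians.

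**Corollary 1.** *Let the centers be $n$ samples from $\frac12N(x_0+be,I)+\frac12N(x_0-be,I)$ in dimension $D$, where $|e|=1$ and $2\le b\le\sqrt D/10$. Suppose $\log n\le c\min\{\sqrt D,D/b^2\}$. With probability tending to one as $D\to\infty$, no $a\ge0$ and $\sigma>0$ give a set of modes within Hausdorff distance $b/2$ of the two means.*

## 5 Exact threshold for two clusters

On $\mathbb S^{d-1}$, write $z:=\sqrt d\,x_1$ and consider
$$p\propto e^{\kappa g},\qquad g(x):=\frac{x_2}4-W(z),\qquad W(z):=(4z^2-1)^2.\tag{4}$$
The samples form two clusters, near $z=\pm1/2$. The density has exactly two modes, at distance $(1+o(1))/\sqrt d$ from each other (Lemma 7).

We say that a function *$\rho$-resolves* $p$ if its set of modes is within Hausdorff distance $\rho/\sqrt d$ of these two points. We say that an estimator *succeeds* if both of the following hold:

- It has exactly two modes, one within $O(d^{-3/2})$ of each true mode.
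- From all but an $o(1)$ fraction of the samples, iteration (2) converges to the mode whose first coordinate has the same sign as that of the sample.

**Theorem 4.** *Let $m=0$ and $20\log d\le\kappa=o(d)$, and fix $\xi\in(0,9)$. Each statement below holds with probability tending to one as $d\to\infty$.*

*(a) If $n\le e^{cd}$, there is no $\beta>0$ for which the MS objective $\sum_ie^{\beta\langle\cdot,X_i\rangle}$ $\frac1{20}$-resolves $p$.*

*(b) If $n\le e^{(9-\xi)\kappa}$, no function $\sum_ia_ie^{\beta_i\langle\cdot,X_i\rangle}$ with $a_i\ge0$ and $\beta_i>0$ $\rho$-resolves $p$. Here $\rho>0$ depends only on $\xi$.*

*(c) If $n\ge d^Ce^{(9+\xi)\kappa}$, the estimator (1) with centers at the data, $\beta=n^{-2}$ and $\lambda=\beta^9$ succeeds.*

*(d) If $n\ge d^C$, the estimator (1) with $n$ uniform centers, $\beta=d^{-4}$ and $\lambda=n^{3/4}$ succeeds.*

Section E contains the proof. For $\kappa=20\log d$, parts (a) and (c) compare two methods with the same kernel family, centers and update rule. Equal coefficients need exponentially many samples, while learned coefficients need polynomially many.

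For $\kappa/\log d\to\infty$, parts (b) and (c) give the threshold $\log n=(9+o(1))\kappa$ for locating the modes with an error that is small relative to their separation. Score matching is thus optimal in the exponent among all ways of choosing nonnegative coefficients. The constant is $9=W(1)$: the threshold is crossed when the sample first contains points whose first coordinate is as large as a typical coordinate, $1/\sqrt d$.

Since $\mathrm{KL}(U\|P)=(41+o(1))\kappa$ here, part (b) also shows that the exponential factor in Theorem 1 cannot be removed.

## 6 Conclusion

On compact matrix manifolds, learning the coefficients can reduce the sample complexity of mode seeking from exponential to polynomial, and the learned model tolerates an inverse-polynomial fraction of arbitrary outliers. Nonnegativity can be very costly when the centers are the data, and uniform centers remove this cost.

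Our constants and polynomial degrees are large and have not been optimized. The tuning parameters are prescribed, so cross-validation is not covered. The guarantees for centers at the data use very wide kernels, whereas the lower bounds hold at all bandwidths.

# Supplementary Material

We write $\eta:=n^{-1/2}+m/n$ and $\mathcal D(f):=P(|\mathrm{grad}f-\mathrm{grad}\log p|^2)$.

## A Useful lemmas

### A.1 Geometry

Let $G=\mathrm{SO}(d)$, or $G=\mathrm{SO}(d)^{d_2}$ for the oblique manifold. It acts orthogonally on $E$ and transitively on $\mathbb M$. The reproducing kernel of $\mathcal P_k\subset L^2(U)$ is therefore constant on the diagonal, which gives
$$\sup q^2\le\dim(\mathcal P_k)\,U(q^2)\le d^CU(q^2)\qquad(q\in\mathcal P_k).\tag{5}$$

**Tangent vectors.** Every $v\in T_x\mathbb M$ equals $Bx$ for a Lie algebra element $B$ whose operator norm on $E$ is at most $4\sqrt d\,|v|$. For a tangent matrix $V$ at a frame $Z$, take $VZ^\top-ZV^\top-ZZ^\top VZ^\top$, column by column in the oblique case. At a projector $\Pi$, take $V\Pi-\Pi V$.

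Thus the second fundamental form has norm at most $4\sqrt d$, and $\|F\|_*\le d^C\sup_{\mathbb M}(|\nabla F|+\|\nabla^2F\|)$. Bernstein's inequality for $t\mapsto q(e^{tB}x)$ bounds the derivative along $v$ of a vector-valued polynomial $q$ of degree $k$ by $4k\sqrt d\,|v|\sup_{\mathbb M}|q|$. The tangent projection is quadratic in $x$, so $\mathrm{grad}\,q$ has degree at most $k+1$. Hence
$$\|q\|_*\le d^C\sup|\mathrm{grad}\,q|\qquad(q\in\mathcal P_k).\tag{6}$$

**Paths.** Every element of $\mathrm{SO}(d)$ is a product of four elements of $\mathrm{SO}(d)$ that square to the identity. To see this, split it into rotations of orthogonal planes and write each as a product of two reflections. An even number of planes gives two factors of the required kind. A leftover rotation $r_1r_2$ equals $(r_1r_0)(r_0r_2)$, where $r_0$ reflects a direction orthogonal to its plane.

Each factor is $e^{\pi B_i}$ for a skew matrix $B_i$ with eigenvalues in $\{0,\pm\mathrm i\}$. So every element of $G$ is the endpoint $\gamma(\pi)$ of a *path* $\gamma(t)=\prod_{i=1}^4e^{tB_i}$. As an operator on $E$, $\gamma$ is a trigonometric polynomial of degree at most 8. It satisfies $\|\gamma'(t)\|\le8$ for real $t$ and $\|\gamma(t)\|\le e^{8|\mathrm{Im}\,t|}$ for complex $t$.

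In particular, $\mathbb M$ has diameter at most $8\pi$. Since $\gamma(t)$ preserves $U$, assumption (A1) gives
$$\gamma(t)_*P\le e^8P\qquad(0\le t\le1/R).\tag{7}$$

### A.2 Extrapolation

For $0<r\le1$ and an integer $J\ge1$, let $t_j=jr/(2J)$ for $0\le j\le2J$. Every trigonometric polynomial $\Psi$ of degree at most $J$ satisfies $\Psi(\pi)=\sum_jc_j\Psi(t_j)$, where the $c_j$ are Lagrange coefficients for the nodes $e^{\mathrm it_j}$. Since $|e^{\mathrm it_j}-e^{\mathrm it_l}|\ge|j-l|r/(\pi J)$,
$$\sum_j|c_j|\le\sum_j\frac{(2\pi J/r)^{2J}}{j!\,(2J-j)!}\le(18/r)^{2J}.\tag{8}$$

**Lemma 1.** *Let $\nu,\nu'$ be probability measures with $\gamma(t)_*\nu'\le C\nu$ for all paths and all $t\in[0,r]$. Then $\sup q^2\le(d/r)^C\nu(q^2)$ for $q\in\mathcal P_k$. In particular, under (A1),*
$$\|q\|_*^2\le(dR)^CP(|\mathrm{grad}\,q|^2).\tag{9}$$

*Proof.* Apply (8) to $q(\gamma(t)x)$ with $J=8k$. Minkowski's inequality gives $\nu'(q(\gamma(\pi)\,\cdot)^2)\le C(18/r)^{32k}\nu(q^2)$. Averaging the endpoint over Haar measure turns the left side into $U(q^2)$, and (5) gives the first claim. For (9), apply this claim to the components of $\mathrm{grad}\,q$, using (6) and (7). □

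### A.3 Inverting the kernel

Let $T$ and $T_k$ be the integral operators on $L^2(U)$ with kernels $e^{\beta\langle x,y\rangle}$ and $K_k(x,y):=\sum_{\ell\le k}\beta^\ell\langle x,y\rangle^\ell/\ell!$. By transitivity, both map constants to constants.

**Lemma 2.** *For $0<\beta\le1$, both operators preserve $\mathcal P_k$, and their eigenvalues on it are at least $\beta^kd^{-C}$.*

*Proof.* We use the first fundamental theorem for the orthogonal group: invariant tensors are spanned by products of Kronecker deltas indexed by pairings (Goodman and Wallach, 2009).

The claim of invariance is clear for $T_k$. For $T$, write a uniform frame as $Y=ZY_1+Z_\perp Y_2$. The law of $(Y_1,Y_2)$ does not depend on $Z$, and the kernel depends only on $Y_1$. Given $Y_1$, the law of $Y_2$ is invariant under $\mathrm O(d-d_2)$. So the conditional moments of $Z_\perp Y_2$ of order $j$ vanish for odd $j$, and are polynomials of degree $j/2$ in $I-ZZ^\top$ for even $j$. Thus $T$ does not increase the degree in $Z$.

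In the oblique case, apply this to each column. In the Grassmann case, the result has degree at most $2k$ in $Z$ and is right $\mathrm O(d_2)$-invariant, so it has degree at most $k$ in $ZZ^\top$.

For the eigenvalues, let $\Phi(x)=((\sqrt{d_2}\,x)^{\otimes\ell})_{\ell\le k}$ and let $T'$ have kernel $\langle\Phi(x),\Phi(y)\rangle$. Then $T\succeq T_k\succeq(\beta/d)^kT'/k!$. The range of $T'$ is $\mathcal P_k$, and its nonzero eigenvalues are those of $\Sigma:=U(\Phi\Phi^\top)$. This matrix has two useful properties.

First, $\Sigma$ commutes with the permutations of the row indices and of the column indices (simultaneous permutations for projectors). The matrices that commute with these permutations form an algebra of dimension at most $C$, because their entries depend only on the equality pattern of at most $4k$ indices. So $\Sigma$ has at most $C$ distinct eigenvalues.

Second, $Q\Sigma$ has integer entries for some positive integer $Q\le d^C$. Indeed, each moment tensor of a uniform frame is the orthogonal projection of an integer tensor onto the span of at most $C$ pairing tensors in the row indices. Cramer's rule gives a Gram determinant of size at most $d^C$ as a common denominator. Oblique moments are products of at most $2k$ sphere moments.

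The product of the distinct nonzero eigenvalues of $Q\Sigma$ is, up to sign, a coefficient of its minimal polynomial. It is therefore a nonzero integer. It has at most $C$ factors, each at most $d^C$, so every factor is at least $d^{-C}$. □

### A.4 Sampling

We use Hoeffding's inequality in a separable Hilbert space (Pinelis, 1994): the mean of $n$ i.i.d. vectors of norm at most $S$ is within $CS\sqrt{\log(2/\delta)/n}$ of its expectation with probability at least $1-\delta$.

**Lemma 3.** *Let $V$ be a separable Hilbert space of functions, possibly modulo constants, with $\|f\|_*\le S\|f\|_V$ and $S\ge1$. With probability at least $1-e^{-d}/4$, for all outliers and all $f\in V$,*
$$|\widehat J(f)+\mathcal D(0)-\mathcal D(f)|\le d^CS^2\eta\,(1+\|f\|_V^2).$$

*Proof.* The loss at $x$ has the form $\langle f,\Gamma_xf\rangle+\langle\zeta_x,f\rangle$, where $\|\Gamma_x\|_{\rm HS}$ and $\|\zeta_x\|$ are at most $d^CS^2$. Integration by parts shows that its expectation is $\mathcal D(f)-\mathcal D(0)$. Apply Hoeffding's inequality to $\Gamma_{X_i}$ and $\zeta_{X_i}$. The outliers change each mean by at most $d^CS^2m/n$. □

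**Lemma 4.** *Let $\mathcal L$ be a linear functional on $\mathcal P_k$ such that $\mathcal L(q)>0$ implies $P(q>0)\ge\pi_0>0$. If $n\ge d^C\pi_0^{-1}\log(2/\pi_0)$, then with probability at least $1-e^{-d}/4$ there is $a\ge0$ with $\mathcal L(q)=\sum_{i\le n}a_iq(X_i)$ for all $q\in\mathcal P_k$.*

*Proof.* For a class of VC dimension $v$, a sample of size $C\pi_0^{-1}(v\log(2/\pi_0)+\log(2/\delta))$ meets every set of probability at least $\pi_0$, except with probability $\delta$ (Blumer et al., 1989). The sets $\{q>0\}$ have $v\le\dim\mathcal P_k$. On the resulting event, $q(X_i)\le0$ for all $i$ implies $\mathcal L(q)\le0$. Farkas' lemma gives $a$. □

## B Proof of Theorem 1

### B.1 Wide kernels

Let $q_a:=\sum_ja_jK_k(\cdot,y_j)\in\mathcal P_k$.

**Lemma 5.** *Assume (A1) and (A2), and let $\beta=n^{-2}$ and $\lambda=\beta^{2k+1}$. With probability at least $1-e^{-d}/4$, the following holds for all outliers and all sets of at most $2n$ centers. Suppose some $a^*\ge0$ makes $q_{a^*}-\log p$ constant and has $\sum_ja_j^*\le(dR)^{C_0}\beta^{-k}$. Then $\|\widehat f-\log p\|_*\le(dR)^C\sqrt\eta$, provided that the right side is at most one. Here $C$ also depends on $C_0$.*

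*Proof.* Put $F(a):=\mathcal D(q_a)+\lambda|a|^2$ and $r_a:=f_a-q_a$. The Taylor remainder satisfies $\|r_a\|_*\le d^C\beta^{k+1}\sqrt{2n}\,|a|$. Together with (9) and $\mathcal D(0)\le R^2$, this gives
$$\|r_a\|_*^2\le d^Cn^{-1}F(a),\qquad\|q_a\|_*^2\le(dR)^C(1+F(a)).$$
Also,
$$|\widehat J(f_a)-\widehat J(q_a)|\le2\|q_a\|_*\|r_a\|_*+\|r_a\|_*^2+2d^2\|r_a\|_*.$$

Apply Lemma 3 to $\mathcal P_k$ modulo constants, with squared norm $P(|\mathrm{grad}\,q|^2)$. With $\omega:=(dR)^C\eta$, we obtain for all $a$
$$\big|\widehat J(f_a)+\lambda|a|^2+\mathcal D(0)-F(a)\big|\le\omega(1+F(a)).$$
We may assume $\omega\le1/2$ and $F(a^*)\le(dR)^{2C_0}\beta\le\omega$. Optimality of $\widehat a$ gives $(1-\omega)F(\widehat a)\le(1+\omega)F(a^*)+2\omega$, so $F(\widehat a)\le7\omega$. Apply (9) to $q_{\widehat a}-\log p$ and add the bound on $r_{\widehat a}$. □

### B.2 Main proof

We first need the dimension-free inequality
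$$U(q^2)^{1/2}\le C\,U(|q|)\qquad(q\in\mathcal P_k).\tag{10}$$
With the Hilbert–Schmidt metric, $G$ has Ricci curvature $(d-2)/4$. Its heat semigroup is therefore a contraction from $L^2$ to $L^4$ at time $C/d$ (Bakry and Émery, 1985).

The lift of $q$ to $G$ is a polynomial of degree at most $2k$ in the matrix entries. These polynomials form a Laplacian-invariant space, on which the Casimir formula bounds the eigenvalues of $-\Delta$ by $k(2k+d)$. Hence $\|q\|_4\le C\|q\|_2$, and Hölder's inequality gives (10).

By Lemma 2 and (5), the function $\alpha:=T_k^{-1}(\log p-U(\log p))$ satisfies $|\alpha|\le H:=d^CR\beta^{-k}$. Define $\mathcal L(q):=U((2H+\alpha)q)$.

Suppose $\mathcal L(q)>0$. Then $3U(q_+)\ge U(q_-)$, so $U(q_+)\ge U(|q|)/4$. By Cauchy–Schwarz and (10), $U(q>0)\ge2c_0$ for some $c_0>0$ depending only on $k$.

Next, $U((-\log p)_+)\le\mathrm{KL}(U\|P)+1$. By Markov's inequality, $p\ge e^{-(\mathrm{KL}(U\|P)+1)/c_0}$ outside a set of $U$-measure at most $c_0$. Consequently,
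$$P(q>0)\ge c_0e^{-(\mathrm{KL}(U\|P)+1)/c_0}.$$

Lemma 4 now represents $\mathcal L$ by coefficients $a^*\ge0$ on the clean samples. Give the outliers coefficient zero. Then $q_{a^*}=T_k(2H+\alpha)=\log p+\mathrm{const}$, and $\sum_ja_j^*=\mathcal L(1)\le3H$. Lemma 5 finishes the proof. □

## C Proof of Theorem 2

Let $K^0(x,y):=e^{\beta\langle x,y\rangle}-T1$. This kernel is positive semidefinite because $1$ is an eigenfunction of $T$, and $K^0(x,x)\le3\beta$. Let $\mathcal H$ be its RKHS.

Every $h\in\mathcal H$ has $U(h)=0$ and belongs to the RKHS of $e^{\beta\langle x,y\rangle}$ with no larger norm. By the power series of that kernel, $h$ has an entire extension with
$$|h(u)|\le e^{\beta|u|^2/2}\|h\|_{\mathcal H}\qquad(u\in E\otimes\mathbb C).\tag{11}$$
Cauchy's estimates then give $\|h\|_*\le d^C\|h\|_{\mathcal H}$.

### C.1 Propagation of smallness

**Lemma 6.** *Under (A1), if $\|h\|_{\mathcal H}\le1$ and $P(|\mathrm{grad}\,h|^2)\le\delta^2$ with $0<\delta\le1$, then $U(h^2)\le C\delta^\theta$.*

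*Proof.* Fix a path and define the $L^2(P)$-valued function $\Psi(t):=h(\gamma(t)\,\cdot)-h$. Integrating its derivative and using (7) gives $\|\Psi(t)\|\le C\delta$ on $[0,1/R]$.

As a function of $w=e^{\mathrm it}$, $\Psi$ is holomorphic for $w\ne0$. By (11), it is bounded by an absolute constant on $\varrho^{-1}\le|w|\le\varrho$, where $\varrho:=32\beta^{-1/16}$.

Take the nodes of (8) with $r=1/R$, and put $\Omega(w):=\prod_j(w-e^{\mathrm it_j})$. The residue theorem on this annulus gives
$$\Big\|\Psi(\pi)-\sum_jc_j\Psi(t_j)\Big\|=\frac{|\Omega(-1)|}{2\pi}\Big\|\oint\frac{w^J\Psi}{(w+1)\Omega(w)}\,dw\Big\|\le C(16/\varrho)^J.$$
Here $|\Omega(-1)|\le2^{2J+1}$, and each linear factor in the denominator has modulus at least $\varrho/2$ on the outer circle and $1/2$ on the inner one.

With $b_1:=(18R)^2$ and $b_2:=2\beta^{-1/16}$, it follows that
$$\|\Psi(\pi)\|\le C(b_1^J\delta+b_2^{-J}).$$
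Let $s:=\log(1/\delta)/\log(b_1b_2)$. If $s\ge1$, the choice $J=\lfloor s\rfloor$ gives $\|\Psi(\pi)\|\le Cb_2^{-s/2}$. If $s<1$, the same bound follows from $|h|\le\sqrt{3\beta}$.

Now average $\|\Psi(\pi)\|^2$ over the endpoint in $G$. Since $U(h)=0$, we get $U(h^2)+P(h^2)\le Cb_2^{-s}\le C\delta^\theta$. □

### C.2 Main proof

Put $h_a:=\sum_ja_jK^0(\cdot,y_j)$ and $h^*:=\int K^0(\cdot,y)\alpha(y)\,dU(y)$. These differ from $f_a$ and $\log p$ by constants, and $\|h_a\|_{\mathcal H}^2\le3n|a|^2$.

The coefficients $a_j^*:=(\alpha(y_j)+A)/n$ are nonnegative. They satisfy $n|a^*|^2\le4A^2$ and $\mathbb E\,h_{a^*}=h^*$. By Lemma 3, Hoeffding's inequality and $\mu\ge d^C\eta$, the following hold together with probability at least $1-e^{-d}$:
$$|\widehat J(h_a)+\mathcal D(0)-\mathcal D(h_a)|\le\tfrac\mu2(1+n|a|^2)\quad\text{for all }a,$$
$$\mathcal D(h_{a^*})\le\mu A^2,\qquad\frac1n\sum_jh(y_j)^2\le U(h^2)+\mu\|h\|_{\mathcal H}^2\quad\text{for all }h\in\mathcal H.$$

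Comparing $\widehat a$ with $a^*$ in (1) yields
$$\mathcal D(h_{\widehat a})+\tfrac\mu2\,n|\widehat a|^2\le8\mu A^2.$$
Hence $h:=h_{\widehat a}-h^*$ satisfies $\|h\|_{\mathcal H}\le CA$ and $P(|\mathrm{grad}\,h|^2)\le8\mu A^2$. Lemma 6 gives $U(h^2)\le CA^2\mu^{\theta/2}$. By the reproducing property and Cauchy–Schwarz,
$$\|h\|_{\mathcal H}^2=\sum_j\widehat a_jh(y_j)-U(\alpha h)\le CA\big(U(h^2)+\mu A^2\big)^{1/2}\le CA^2\mu^{\theta/4}.$$
This proves the bound after decreasing the constant in $\theta$.

For the last assertion, take $\alpha=T^{-1}(\log p-U(\log p))$ and apply Lemma 2 and (5). □

## D Proofs of Theorem 3 and Corollary 1

*Part (i).* At the two modes, write $\nabla f(x)=\tau x$ and $\nabla f(x')=\tau'x'$. The second-order condition at $x$ reads
$$\sum_j\varphi_j''(\langle x,y_j\rangle)\langle v,y_j\rangle^2\le\tau\qquad(v\perp x,\ |v|=1).$$
Sum it over an orthonormal tangent basis, and do the same at $x'$. This shows that $\tau,\tau'\ge0$ and
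$$(d-1)(\tau+\tau')\ge2s^2\sum_jw_j.\tag{12}$$
We may assume $s>0$, so that $\tau+\tau'>0$.

Integrating the Euclidean Hessian along the chord gives $\tau x-\tau'x'=B(x-x')$, where $B=\sum_jb_jy_jy_j^\top$. Each $b_j$ is an average of $\varphi_j''$ over an interval, so convexity gives $0\le b_j\le w_j$. Therefore
$$\langle e,Be\rangle\le L^2\sum_jw_j,\qquad\langle e,B(x-x')\rangle\ge(\tau+\tau')b,$$
$$\langle x-x',B(x-x')\rangle=\tfrac12(\tau+\tau')|x-x'|^2.$$
Cauchy–Schwarz for $B\succeq0$ gives $(\tau+\tau')b^2\le\frac12L^2|x-x'|^2\sum_jw_j$. Combining this with (12) proves (3).

*Part (ii).* Both points are fixed by the MS map, whose Jacobian is $\sigma^{-2}$ times a weighted covariance of the centers. Let $B$ be the average of this covariance along the segment from $x'$ to $x$.

Then $u:=(x-x')/|x-x'|$ satisfies $Bu=\sigma^2u$. Since $B\succeq0$, we have $\sigma^2\langle u,e\rangle^2\le\langle e,Be\rangle\le L^2$. Moreover, $f(x)\ge\max_ja_j$ forces $\min_j|x-y_j|^2\le2\sigma^2\log n$. Multiplying the two bounds proves the claim. □

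*Corollary 1.* With probability tending to one, every sample satisfies $|X_i-x_0|\ge\sqrt D/2$ and $|\langle e,X_i-x_0\rangle|\le L:=b+\sqrt{2\log(nD)}$.

Suppose the modes were as described, and discard the zero coefficients. The global mode $x$ is at distance at least $\sqrt D/4$ from every sample. A mode $x'$ near the other mean satisfies $|\langle e,x-x'\rangle|\ge|x-x'|/3$. Part (ii) then gives $D\le288L^2\log n$, which is false for small $c$. □

## E Proof of Theorem 4

Throughout this section $d$ is large. Assumptions (A1) and (A2) hold for (4) with $R=d^4$ and $k=4$.

### E.1 Tail bounds

For $|v|\le d/2$ and $|v_1|\le\sqrt d$, let $P_v$ have density proportional to $p(y)e^{\langle v,y\rangle}$. Let $M$ be the moment generating function of one coordinate of a uniform point on $\mathbb S^{d-2}$. Under $P_v$, the density of $z$ is proportional to
$$e^{-\kappa W(z)+v_1z/\sqrt d}\cdot\Big[(1-z^2/d)^{(d-3)/2}\,\frac{M(u\sqrt{1-z^2/d})}{M(u)}\Big]$$
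for some $u\in[0,d]$.

The function $\log M$ is increasing and 1-Lipschitz on $[0,\infty)$. So the bracket is at most one everywhere and at least $c$ for $|z|\le1$. Integrating near $z=1/2$ bounds the normalizer below by $c/\sqrt\kappa$. The density of $z$ is thus at most $C\sqrt\kappa\,e^{|z|-\kappa W(z)}$. Uniformly in $v$, it follows that
$$P_v(W\ge w)\le C\sqrt\kappa\,e^{-(\kappa-1)w},\qquad P_v(z^2)\to1/4.\tag{13}$$

Also,
$$c/\sqrt\kappa\le U(e^{\kappa g})\le U(e^{\kappa x_2/4})\le e^{\kappa^2/(32d)}.\tag{14}$$
Hence $p\le e^{o(d)}$. Since $U(|x_2|>t)\le2e^{-dt^2/2}$, for each fixed $t>0$ we have
$$P(|x_2|>t)\le e^{-dt^2/3}.\tag{15}$$

### E.2 The modes and their basins

**Lemma 7.** *If $\|f-\log p\|_*\le\varepsilon:=d^{-5}$, then $f$ has exactly two modes, within $O(d^{-3/2})$ of*
$$x^\pm:=\Big(\pm\tfrac1{2\sqrt d},\ \sqrt{1-\tfrac1{4d}},\ 0,\dots,0\Big).$$
*If in addition $f=f_a$ with $a\ge0$, then (2) converges from every $x$ with $g(x)>-1/8$ to the mode on the same side of $\{x_1=0\}$.*

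*Proof.* Put $\tau:=\langle x,\nabla g\rangle=x_2/4-16z^2(4z^2-1)$. Then
$$\mathrm{Hess}\,g(v,v)=-16d(12z^2-1)v_1^2-\tau|v|^2.$$
At a critical point of $f$ we have $|\mathrm{grad}\,g|\le\varepsilon$. In coordinates,
$$|x_1|\,|16d(4z^2-1)+\tau|\le\varepsilon,\qquad|\tfrac14-\tau x_2|\le\varepsilon,\qquad|\tau|\,|(x_3,\dots,x_d)|\le\varepsilon.$$
So $|\tau|\ge1/5$, $\tau$ has the sign of $x_2$, and $|(x_3,\dots,x_d)|\le5\varepsilon$.

If $\tau<0$, the Hessian of $f$ is positive in tangent directions orthogonal to $e_1$, so the point is not a mode. Either $|z|>1$ or $x_2=-1+O(1/d)$, and in both cases $g\le-1/5$.

If $\tau>0$, then $|z|\le1$, $x_2=1-O(1/d)$ and $\tau=1/4+O(1/d)$. The first coordinate gives $z=O(\varepsilon)$ or $z=\pm1/2+O(1/d)$. In the former case $g\le-1/2$, and the Hessian is positive in a direction close to $e_1$. In the latter case the point lies in a ball of radius $O(d^{-3/2})$ about $x^\pm$. On each such ball $\mathrm{Hess}(f/\kappa)\preceq-1/5$, so the ball contains at most one critical point.

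Since $g\le-3/4$ on $\{x_1=0\}$, the maximum of $f$ on each closed hemisphere is interior. This proves the first assertion, which also applies to $f=\log p$.

For the second assertion, note that $f_a$ is convex on $\mathbb R^d$. Its Euclidean gradient is therefore nonzero wherever $f_a>\min_{\mathbb S^{d-1}}f_a$. The linear function $\langle\nabla f(x),\cdot\rangle$ increases along a shortest arc from $x$ to its update $\tilde x$. By convexity, $f\ge f(x)$ on that arc, and
$$f(\tilde x)-f(x)\ge|\nabla f(x)|-\langle\nabla f(x),x\rangle\ge\frac{|\mathrm{grad}f(x)|^2}{2|\nabla f(x)|}.$$
All these arcs stay in $\{g\ge-1/6\}$, so they never cross $\{x_1=0\}$. The displayed inequality makes every limit point critical. The set $\{g\ge-1/6\}$ contains exactly one critical point on each side. □

By (13) and (15), $P(g\le-1/8)\le P(|x_2|>1/4)+P(W\ge1/16)\to0$. Markov's inequality and Lemma 7 show that an estimator succeeds, with probability tending to one, once $\|\widehat f-\log p\|_*\le d^{-5}$. **Part (d)** now follows from Theorem 2 with $\mu=n^{-1/4}$.

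### E.3 Proof of part (b)

Choose $t\in(1/2,1)$ with $W(t)>9-\xi$, and then $\rho>0$ with $(1-2\rho)/(1+2\rho)>t$. By (13), all samples have $|z|\le t$ with probability tending to one. By (15) and $\log n=o(d)$, their second coordinates tend to zero uniformly, in probability.

The zero model does not resolve $p$. For any other model, discard the zero coefficients. If the model $\rho$-resolves $p$, apply Theorem 3(i) with $e=e_1$ to modes near $x^+$ and $x^-$. We have
$$b\ge\frac{1/2-\rho-o(1)}{\sqrt d},\quad|x-x'|\le\frac{1+2\rho+o(1)}{\sqrt d},\quad L\le\frac t{\sqrt d},\quad s=1-o(1).$$
These bounds contradict (3). □

### E.4 Proof of part (a)

Let $\delta=1/100$ and $c=\delta^2/12$. By (15), with probability tending to one, all second coordinates of the samples are at most $\delta$ in absolute value.

If the MS objective $\frac1{20}$-resolves $p$, all its modes lie within $d^{-1/2}$ of $e_2$. Their inner products with the samples are then at most $2\delta$ in absolute value. It suffices to prove $L^2\le9/(16d)$, since (3) would then give the false inequality
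$$0.9\sqrt{1-4\delta^2}\le0.75\times1.1+o(1).$$

If $n\le e^\kappa$, all samples have $|z|\le3/4$ with probability tending to one, by (13) and $W(3/4)>1$. So assume $n>e^\kappa\ge d^{20}$.

Comparing the objective at a sample with its global maximum gives $e^\beta\le ne^{2\delta\beta}$, so $\beta\le2\log n$. Consider the convex set
$$\mathcal V:=\{\beta x:\ 0\le\beta\le2\log n,\ x\in\mathbb R^d,\ |x-e_2|\le d^{-1/2}\}$$
and the functions
$$\psi_v(y):=e^{\langle v,y\rangle}\big(dy_1^2-\tfrac9{16}\big)\mathbf 1\{|y_2|\le\delta\}\qquad(v\in\mathcal V).$$
On $\{|y_2|\le\delta\}$ the exponential lies in $[n^{-4\delta},n^{4\delta}]$. Hence $dn^{4\delta}$ bounds both $|\psi_v|$ and its Lipschitz constant in $v$.

Apply (13) to the expectation without the indicator, and (15) to the removed part. This gives
$$P(\psi_v)\le-\tfrac18n^{-4\delta}+n^3e^{-d\delta^2/3}\le-\tfrac1{10}n^{-4\delta}.$$
By Hoeffding's inequality, the sample mean exceeds its expectation by $n^{-4\delta}/20$ with probability at most $\exp(-n^{1-16\delta}/(Cd^2))$. A $1/n$-net of $\mathcal V$ has at most $(Cn\log n)^d$ points. Since $n\ge d^{20}$, a union bound shows that, with probability tending to one, $\sum_i\psi_v(X_i)<0$ for all $v\in\mathcal V$.

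Taking $v=\beta x$ and $v=\beta x'$ at the two modes yields $L^2\le9/(16d)$. □

### E.5 Proof of part (c)

We construct the coefficients required by Lemma 5, using a measure concentrated near $|z|=1$ in place of $U$.

**The measure.** Let $\nu$ be the law under which $z$ is symmetric, $z^2$ is uniform on $[1-1/d,1+1/d]$, and the remaining direction is uniform and independent of $z$. On its support, $d\nu/dU$ lies between $cd$ and $Cd$.

Let $\nu'$ be $\nu$ conditioned on $|z^2-1|\le1/(2d)$. Lemma 1 applies to this pair with $r=d^{-3/2}/100$. With $S=d^C$ it gives $\sup q^2\le S\nu(q^2)$, and therefore
$$\sup|q|\le S\,\nu(|q|)\qquad(q\in\mathcal P_4).\tag{16}$$

**The representation.** The measure $\nu$ is centrally symmetric with second moment $I/d$, so it agrees with $U$ on $\mathcal P_3$. Thus
$$\int K_4(x,y)\,d\nu(y)=\mathrm{const}+\frac{\beta^4}{24}u(x),\qquad u(x):=(\nu-U)(\langle x,\cdot\rangle^4).$$
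The quartic $u$ is harmonic, because its Euclidean Laplacian is $12(\nu-U)(\langle x,\cdot\rangle^2)=0$. It is invariant under rotations fixing $e_1$, and
$$u(e_1)=\frac{\nu(z^4)}{d^2}-\frac3{d(d+2)}=-\frac{2+o(1)}{d^2}.$$

Expand $\kappa g=\mathrm{const}+G_1+G_2+G_4$ in spherical harmonics. The last term is
$$G_4=-16\kappa d^2\Big(x_1^4-\frac{6x_1^2}{d+4}+\frac3{(d+2)(d+4)}\Big).$$
The harmonics of degree four that are invariant under these rotations form a line. Hence $G_4=A_0u$ with $A_0=(8+o(1))\kappa d^4$, which is *positive*.

Put $A_1:=24A_0\beta^{-4}$ and $\alpha:=T_4^{-1}(G_1+G_2)$. By the Funk–Hecke formula, $T_4$ preserves each space of harmonics. Since $T_4\succeq T_2$, Lemma 2 and (5) give $|\alpha|\le d^C\beta^{-2}$. The functional $\mathcal L(q):=A_1\nu(q)+U(\alpha q)$ satisfies
$$\mathcal L(K_4(x,\cdot))=\log p(x)+\mathrm{const},\qquad\mathcal L(1)=A_1\le d^C\beta^{-4}.\tag{17}$$

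**Transfer to the sample.** Suppose $\mathcal L(q)>0$ and $\sup|q|=1$. For $n\ge d^C$, we have $\nu(q)\ge-d^C\beta^2\ge-1/(2S)$. By (16),
$$\nu(q>0)\ge\nu(q_+)=\tfrac12\big(\nu(|q|)+\nu(q)\big)\ge\frac1{4S}.$$

The set $\{x_2<-d^{-1/4}\}$ has $\nu$-measure at most $e^{-c\sqrt d}\le1/(8S)$. On the rest of the support of $\nu$, we have $g\ge-9-o(1)$. By (14) and $\kappa=o(d)$, it follows that $p\ge e^{-(9+o(1))\kappa}$ there. Since $d\nu/dU\le Cd$, we conclude that
$$P(q>0)\ge d^{-C}e^{-(9+o(1))\kappa}.$$

For $n\ge d^Ce^{(9+\xi)\kappa}$, Lemma 4 therefore represents $\mathcal L$ by nonnegative coefficients on the samples. By (17), they satisfy the hypotheses of Lemma 5, which gives $\|\widehat f-\log p\|_*\le d^Cn^{-1/4}$. This is at most $d^{-5}$ once the constant in the sample size is large enough, and Section E.2 completes the proof. □
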